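# On the Loss of Acceleration in the Sufficient Descent Polak-Ribière-Polyak Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient descent Polak-Ribière-Polyak (SDPRP) method is designed to work with crude line searches. We determine how much of the speed of the conjugate gradient method survives such searches in the worst case. The objective is a convex quadratic with condition number at most $\kappa$, and the method starts along the negative gradient and is never restarted. First, consider Armijo backtracking with constant $\mu<1/2$ and ratio $\rho\le\max\{1/2,2\mu\}$. For large $\kappa$, the worst asymptotic convergence factor is $1-\Theta(1/\kappa)$, as for steepest descent. The slow example has three variables, and for $\rho=1/2$ all its stepsizes have relative error $O(1/\kappa)$. Second, suppose that the stepsizes have relative error at most $\sigma$, where $\sigma$ is bounded away from $1$. For $\kappa\ge20$ and $\varepsilon\le\kappa^{-2}$, the worst-case number of iterations needed to reduce the objective error by the factor $\varepsilon$ is
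$$\Theta\Big(\sqrt\kappa\,\log\frac1\varepsilon+\kappa\log\big(1+\sigma\sqrt{\kappa/\varepsilon}\,\big)\Big).$$
This formula also holds for the untruncated Hager-Zhang, Dai-Kou, three-term Hestenes-Stiefel, and scaled memoryless BFGS methods.

## 1. Introduction

Consider the minimization of a smooth function $f:R^n\to R$ by an iteration $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The SDPRP method of Zhang, Zhou, and Li [1] takes $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^\top y_k}{\|g_k\|^2}\,d_k-\frac{g_{k+1}^\top d_k}{\|g_k\|^2}\,y_k. \tag{1}$$
The identity $g_k^\top d_k=-\|g_k\|^2$ holds for all stepsizes, so simple backtracking can be used. Sun and Liu [2] gave two Armijo-type line searches under which $\|g_k\|\to0$. Li and Zhou [3] studied strong and R-linear convergence under the standard Armijo condition.

Steepest descent has these properties too. The reason to prefer a conjugate gradient method is its speed. On a convex quadratic with condition number $\kappa$, exact line searches turn (1) into the method of Hestenes and Stiefel [4], which needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations instead of $O(\kappa\log(1/\varepsilon))$. The experiments in [2] hint that this acceleration may survive backtracking. On the quadratic in their Table 2, a fivefold increase in dimension raises the iteration count of the method of [1] from 321 to 746, a factor close to $\sqrt5$. This paper asks whether acceleration can be guaranteed, and how accurate the line search must be to guarantee it.

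The closest earlier work concerns a wrong first direction. Crowder and Wolfe [5] gave a quadratic on which the conjugate gradient method then converges only linearly. Powell [6] proved that termination and linear convergence are the only possibilities. Lenard [7] found conditions on the line search errors under which restarted methods keep their $n$-step quadratic convergence. Das Gupta et al. [8] obtained worst-case rates with exact line searches on general smooth strongly convex functions, and left inexact searches for future work.

We use the standard first direction, make no restarts, and prove two results for quadratics.

(i) With Armijo backtracking, $\mu<1/2$, and $\rho\le\max\{1/2,2\mu\}$, the worst asymptotic factor of the SDPRP method is $1-\Theta(1/\kappa)$ for large $\kappa$ (Theorem 7). The algorithm is deterministic, so the example must be built from the Hessian and the starting point alone.

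(ii) For line searches with relative error at most $\sigma\le\bar\sigma<1$, and for $\kappa\ge20$ and $\varepsilon\le\kappa^{-2}$, we find the worst-case iteration count up to constant factors, uniformly in $\kappa$, $\sigma$, and $\varepsilon$ (Theorem 12). The result covers a class of methods containing (1). It shows that no positive tolerance depending only on $\kappa$ preserves acceleration at every accuracy.

Both lower bounds use the same mechanism. The method nearly terminates after two steps, and a tiny stepsize error is then no longer small compared with the remaining gradient. From that point the method behaves as if it had been given a very bad first direction.

Section 2 describes the methods and proves a general $O(\kappa)$ bound. Section 3 treats the Armijo line search, Section 4 treats line searches of prescribed accuracy, and Section 5 concludes.

## 2. The Methods and Their Basic Properties

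From now on,
$$f(x)=f(x^*)+\tfrac12(x-x^*)^\top A(x-x^*)$$
with $A$ positive definite, and $\|v\|_A^2=v^\top Av$. For a descent direction $d_k$, put
$$z_k=x_k-x^*,\qquad E_k=\|z_k\|_A^2,\qquad G_k=\|g_k\|^2,$$
$$p_k=\frac{d_k}{|g_k^\top d_k|},\qquad S_k=\|p_k\|^2,\qquad \Delta_k=\|p_k\|_A^{-2},$$
$$\theta_k=g_{k+1}^\top p_k,\qquad \omega_k=1+\theta_k=y_k^\top p_k.$$
Thus $E_k$ is twice the objective error, and $\omega_k$ is the ratio of $\alpha_k$ to the exact stepsize. Direct calculation gives
$$z_{k+1}-z_k=\omega_k\Delta_kp_k,\qquad y_k=\omega_k\Delta_kAp_k,\qquad E_k-E_{k+1}=(1-\theta_k^2)\Delta_k. \tag{2}$$
If $I\preceq A\preceq\kappa I$, then (2) and $g_k^\top p_k=-1$ imply
$$\begin{gathered}\|z_k\|^2\le E_k\le G_k,\qquad \Delta_k\le E_k,\qquad \Delta_kS_k\le1\le G_kS_k,\\ \|y_k\|^2\le\omega_k^2\kappa\Delta_k,\qquad \|y_k\|_A\le\omega_k\kappa\sqrt{\Delta_k}.\end{gathered} \tag{3}$$

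Fix $\bar\sigma\in(0,1)$. We consider directions
$$d_{k+1}=-g_{k+1}+(g_{k+1}^\top y_k+\zeta_k)\,p_k-\xi_ky_k, \tag{4}$$
where $\zeta_k$ and $\xi_k$ are functions of $g_0,\dots,g_{k+1}$ and $\alpha_0,\dots,\alpha_k$.

**Assumption 1.** There is $\Gamma\ge1$ such that the following hold whenever $|\theta_k|\le\bar\sigma$ and $g_{k+1}\ne0$.

(H1) $|\zeta_k|\le\Gamma|\theta_k|\,(|g_{k+1}^\top y_k|+\|y_k\|^2)$ and $|\xi_k|\le\Gamma|\theta_k|$.

(H2) $g_{k+1}^\top d_{k+1}<0$ and $\|g_{k+1}\|\|p_{k+1}\|\le\Gamma\|y_k\|\|p_k\|$.

These inequalities are invariant under scalings of $f$ and of $x$. We use two line searches.

*Armijo Line Search.* Given $\mu\in(0,1/2)$ and $\rho\in(0,1)$, let $\alpha_k$ be the largest integer power $\alpha$ of $\rho$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\mu\alpha g_k^\top d_k.$$
Equivalently, $\alpha_k$ is the unique power of $\rho$ for which
$$2\rho(1-\mu)<\omega_k\le2(1-\mu). \tag{5}$$
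If $A\succeq2I$, this is ordinary backtracking from $\alpha=1$. For the SDPRP method, that case is reached by multiplying $f$ by a power of $1/\rho$, which leaves the iterates unchanged.

*Line Search of Accuracy $\sigma$.* Given $\sigma\in[0,\bar\sigma]$, accept any stepsize with $|\theta_k|\le\sigma$. This is the strong Wolfe curvature condition.

The particular searches of [1, 2] can be slow for simpler reasons. Line search I of [2] caps the stepsize by the reciprocal of a Lipschitz estimate. The search of [1] and line search II of [2] can accept $\omega_k$ arbitrarily close to $2$, even for $n=1$. Rule (5) has neither defect.

**Algorithm 2.**

*Step 0.* Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise, if $k\ge1$, form $d_k$ by (4).

*Step 2.* Find $\alpha_k$ by the line search, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

Besides (1), we consider the directions
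$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}-tw_k)^\top y_k}{\omega_k}\,p_k+t'w_k,\qquad w_k=\frac{\theta_k}{\omega_k}\,y_k. \tag{6}$$
The choice $(t,t')=(0,-1)$ is the three-term Hestenes-Stiefel method [9]. The choices $(2,0)$ and $(1,0)$ are the untruncated Hager-Zhang [10] and Dai-Kou [11] methods. The choice $(2,1)$ is, up to a positive factor, the scaled memoryless BFGS direction [12].

**Lemma 3.** *The SDPRP method and these four methods satisfy Assumption 1, with $\Gamma$ depending only on $\bar\sigma$.*

*Proof.* For (1), $\zeta_k=0$ and $\xi_k=\theta_k$. For (6),
$$\zeta_k=-\theta_k\Big(\frac{g_{k+1}^\top y_k}{\omega_k}+\frac{t\|y_k\|^2}{\omega_k^2}\Big),\qquad \xi_k=-\frac{t'\theta_k}{\omega_k}.$$
This gives (H1).

Note that $\|y_k\|\|p_k\|\ge\omega_k\ge1-\bar\sigma$. For (1) and for $(t,t')=(0,-1)$, we have $-g_{k+1}^\top d_{k+1}=G_{k+1}$ and $\|d_{k+1}\|\le C\|g_{k+1}\|\|y_k\|\|p_k\|$, which gives (H2). In the other three cases $4t>(1+t')^2$, so
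$$-g_{k+1}^\top d_{k+1}=G_{k+1}-(1+t')g_{k+1}^\top w_k+t\|w_k\|^2\ge c(\|g_{k+1}\|+\|w_k\|)^2.$$
Since $\|d_{k+1}\|\le C(\|g_{k+1}\|+\|w_k\|)\|y_k\|\|p_k\|$, (H2) follows again. □

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Gamma$ and $\bar\sigma$, or, in Section 3, on $\mu$ and $\rho$.

**Lemma 4.** *Suppose that (H2) holds, $I\preceq A\preceq\kappa I$, and $|\theta_k|\le\bar\sigma$ for all $k$. Then*
$$G_kS_k\le4\Gamma^2\kappa,\qquad E_{i+j}\le Ce^{-cj/\kappa}E_i\quad(i,j\ge0).$$

*Proof.* Put $D=4\Gamma^2\kappa$. By (H2) and (3),
$$G_{k+1}S_{k+1}\le D\Delta_kS_k=\frac{D\Delta_k}{G_k}\,G_kS_k.$$
As $G_0S_0=1$ and $\Delta_kS_k\le1$, we get $1\le G_kS_k\le D$. Hence the product of $D\Delta_k/G_k$ over $i\le k<i+j$ is at least $1/D$. For $j\ge\log D$, the arithmetic-geometric mean inequality gives
$$\sum_{k=i}^{i+j-1}\frac{\Delta_k}{E_k}\ge\sum_{k=i}^{i+j-1}\frac{\Delta_k}{G_k}\ge\frac{j}{eD}.$$
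Now apply (2). Smaller values of $j$ are absorbed by the constant $C$. □

## 3. Convergence Rate under the Armijo Line Search

This section concerns the SDPRP method in $R^3$ with Hessians
$$A=\begin{pmatrix}a&\delta&0\\ \delta&a&0\\0&0&b\end{pmatrix},\qquad 0\le\delta\ll a\ll b. \tag{7}$$
We prescribe the stepsizes first and check at the end that the Armijo rule selects them. For $\delta=0$ there is a slow spiral orbit, in the spirit of the example in [5]. It cannot be reached from $d_0=-g_0$, because the Krylov space is then two-dimensional. We show that a nearby orbit can be reached when $\delta>0$.

### 3.1. A Slow Spiral

Write $g=(g^a,g^b)\in\mathbb C\times R$, identifying the first two coordinates with a complex number. For a pair $(g,d)$ with $g^\top d=-\|g\|^2$ and $g^a,g^b\ne0$, define $X=(v,P,T)$ by
$$v=\frac{(g^b)^2}{|g^a|^2},\qquad \frac{d^a}{g^a}=-P+iH,\qquad T=aH^2.$$
Then $d^b/g^b=-(1+v-P)/v$. Put
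$$R=(1-aP)^2+aT,\qquad Z=1-\frac{b(1+v-P)}{v},$$
$$B=\Big(1-\frac ab\Big)\frac{vZ(Z-1)}{1+v},\qquad q=T-P+aP^2.$$

Let $\delta=0$ and take a step with $\alpha=1$. The new pair $(g_+,d_+)$ satisfies $|g_+^a|^2=R|g^a|^2$ and $g_+^b=Zg^b$. By (1), $d_+^a=-g_+^a+Bd^a$, so $d_+^a/g_+^a=-1+B(q+iH)/R$. Therefore $X$ is mapped to
$$F_{a,b}(X)=\Big(\frac{Z^2v}{R},\ 1-\frac{Bq}{R},\ \frac{B^2T}{R^2}\Big). \tag{8}$$
The ratio of this step to the exact one is
$$\omega=\frac{d^\top Ad}{\|g\|^2}=\frac{aP^2+T+v(1-Z)^2/b}{1+v}. \tag{9}$$
Formulas (8) and (9) extend smoothly to $a=0$.

**Lemma 5.** *Let $b_0>2$. For $(a,b)$ near $(0,b_0)$, the map $F_{a,b}$ has a fixed point $X^*(a,b)$ depending smoothly on $(a,b)$, with $X^*(0,b)=(1,2-2/b,1)$. For small $a>0$ and $b$ near $b_0$, its Jacobian at this point has no eigenvalue of modulus one.*

*Proof.* Put $m=1-2/b$. For $a=0$, the point $(1,1+m,1)$ has $Z=-1$ and $B=R=1$, so it is fixed. With dots denoting variations, we have $\dot Z=b(\dot P-m\dot v)$ and $\dot B=(\dot v-3\dot Z)/2$ there. The Jacobian is
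$$(\dot v,\dot P,\dot T)\mapsto(\dot v-2\dot Z,\ \dot P-\dot T+m\dot B,\ \dot T+2\dot B).$$
Its eigenvalues are $1+s$, where
$$(s+2)\Big(s^2-\frac{b+2}{2}\,s-b\Big)=0.$$
The quadratic factor equals $6$ at $s=-2$ and $-b$ at $s=0$. Thus the eigenvalues are $-1$, a number in $(-1,1)$, and a number greater than $1$. The implicit function theorem gives $X^*(a,b)$. The eigenvalues stay real and simple, so it remains to exclude $-1$ for small $a>0$.

At the fixed point write $R=r^2$ with $r>0$. Then $Z=-r$, $B=r^2$, and $P=1-q$. These equations give $T+aP^2=1$ and
$$r^2=1-a(2P-1),\qquad \frac{v}{1+v}=\frac{r}{(1+r)(1-a/b)},\qquad P=1+v\Big(1-\frac{1+r}{b}\Big).$$
Hence, up to $O(a^2)$,
$$r=1-a(m+\tfrac12),\qquad v=1+a(\tfrac12-2m),\qquad P=1+m+a(\tfrac14+\tfrac34m-\tfrac52m^2). \tag{10}$$

Suppose that $(\dot v,\dot P,\dot T)$ is an eigenvector for $-1$. Put $h=\dot B/B-\dot R/R$ and $\xi=\dot Z/Z$. The three components of (8) give
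$$\frac{\dot v}{v}=-\xi+\frac{\dot R}{2R},\qquad \dot P=-\frac{Ph}{2},\qquad \dot T=-Th.$$
The definition of $R$ then gives $\dot R/R=\lambda h$, where $\lambda=a(P-1)/r^2$. Differentiating the definitions of $B$ and $Z$, we obtain
$$\Big(1+\lambda\frac{1+2v}{2+2v}\Big)h=\Big(\frac r{1+r}+\frac v{1+v}\Big)\xi,$$
$$\frac{P+(P-1)\lambda}{2}\,h=\Big(P-1+\frac{rv}{b}\Big)\xi.$$
Since $(h,\xi)\ne0$, the quantity
$$\Big(1+\lambda\frac{1+2v}{2+2v}\Big)\Big(P-1+\frac{rv}b\Big)-\frac{P+(P-1)\lambda}{2}\Big(\frac r{1+r}+\frac v{1+v}\Big)$$
must vanish. By (10), it equals $a(1-3m+4m^2)/8+O(a^2)$. This is positive for small $a>0$, a contradiction. □

### 3.2. Reaching the Spiral from the Standard Start

Fix $\gamma\in(0,1/2]$ and put $b_0=1/(\gamma(1-\gamma))\ge4$.

**Lemma 6.** *For every sufficiently small $u>0$ there is a point*
$$\pi^*=(1,\ 2-2/b_0,\ b_0)+O(u)$$
*with the following property. For $\pi=(v,P,b)$ near $\pi^*$ and small $\delta>0$, one can choose $a=u/b+O(\delta)$ in (7) and $g_0$, continuously in $\pi$, so that the stepsizes $\alpha_0=1/(\gamma u)$ and $\alpha_1=\gamma$ give $\theta_0,\theta_1=O(\delta)$, and $(g_2,d_2)$ has coordinates*
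$$X_2=X^*(u/b,b)+\Psi(\pi)+O(\delta).$$
*Here $\Psi$ is smooth, $\Psi(\pi^*)=0$, and $\Psi'(\pi^*)$ is invertible. The $O(\delta)$ terms are uniform in $\pi$ but may depend on $u$.*

*Proof.* Introduce two parameters $t_0,t_1$. Set $a=(1+\delta t_1)u/b$, so that $\alpha_0\alpha_1ab=1+\delta t_1$. Take $g_0=(1,0,w)$, where $w>0$ is chosen so that
$$\omega_0=\alpha_0\frac{a+bw^2}{1+w^2}=1+\delta t_0.$$
This is possible because $\gamma b>1$ and $u$ is small, so that $a<\gamma u<b$.

By (1), $d_1=-\omega_0g_1-(G_1/G_0)g_0$. Hence $g_2=\Pi(A)g_0$, where
$$\Pi(\lambda)=(1-\alpha_0\lambda)(1-\omega_0\alpha_1\lambda)-\alpha_1\lambda\,G_1/G_0,$$
$$G_1/G_0=1-2\omega_0+\alpha_0\omega_0(a+b)-\alpha_0^2ab+O(\delta^2).$$
For $\lambda\in\{a,b\}$ we have $\lambda^2-(a+b)\lambda=-ab$, and so
$$\Pi(\lambda)=\delta\,[\lambda(\alpha_0t_1+\alpha_1t_0)-t_0-t_1]+O(\delta^2).$$
At $\delta=0$, $\Pi(\lambda)=(1-\lambda/a)(1-\lambda/b)$, so $\Pi'(a)\ne0$. Since $g_2=(\Pi(a)+O(\delta^2),\ \delta\Pi'(a),\ w\Pi(b))$, it follows that
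$$\frac{g_2}{\delta\Pi'(a)}=(e,1,e')+O(\delta).$$
Here $(e,e')$ is an invertible linear function of $(t_0,t_1)$, because $a\ne b$ and $\alpha_0\ne\alpha_1$. Also $\theta_1=g_2^\top p_1=O(\delta)$.

Next, $d_2=-g_2+(p_1y_1^\top-y_1p_1^\top)g_2$. At $\delta=0$ we have $y_1=-g_1$, and the skew-symmetric matrix maps $(e,1,e')$ to $\tau(e',0,-e)$, where
$$\tau^2=G_1S_1-1=G_1/G_0=(1-\alpha_0a)(\alpha_0b-1).$$
Put
$$L=a\tau^2=\Big(1-\frac1{\gamma b}\Big)\Big(\frac1\gamma-a\Big),\qquad a=\frac ub.$$
Up to $O(\delta)$, the coordinates of $(g_2,d_2)$ are therefore
$$v=\frac{e'^2}{1+e^2},\qquad P=1-\frac{\tau ee'}{1+e^2},\qquad T=\frac{Le'^2}{(1+e^2)^2}=Lv-a(P-1)^2.$$
Every $(v,P)$ for which this $T$ is positive is obtained, by the smooth choice
$$e=\operatorname{sign}(\tau)(1-P)\sqrt{a/T},\qquad e'=\sqrt{v(1+e^2)}.$$
We may thus use $\pi=(v,P,b)$ as the parameter, with
$$\Psi(\pi)=\big(v,\ P,\ Lv-a(P-1)^2\big)-X^*(a,b),\qquad a=u/b.$$

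This expression is smooth at $u=0$, where it becomes
$$\Big(v-1,\ \ P-2+\frac2b,\ \ \frac v\gamma\Big(1-\frac1{\gamma b}\Big)-1\Big).$$
It vanishes at $(1,2-2/b_0,b_0)$ with Jacobian determinant $(\gamma b_0)^{-2}$. The implicit function theorem supplies $\pi^*$. □

We can now determine the worst-case rate under backtracking.

**Theorem 7.** *Let $0<\mu<1/2$ and $0<\rho\le\max\{1/2,2\mu\}$, and apply the SDPRP method with the Armijo line search. There are $c,C,\kappa_0>0$, depending only on $\mu$ and $\rho$, such that the following hold for $\kappa\ge\kappa_0$.*

*(a) On every strictly convex quadratic with condition number at most $\kappa$, we have $E_k\le Ce^{-ck/\kappa}E_0$.*

*(b) There are such a quadratic on $R^3$ and a starting point for which the method never terminates and*
$$\liminf_{k\to\infty}E_k^{1/k}\ge1-C/\kappa.$$
*If $\rho=1/2$, this run also satisfies $|\theta_k|\le C/\kappa$ for all $k$.*

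*Proof.* Part (a) follows from (5) and Lemmas 3 and 4.

For (b), let $\gamma=\rho$ if $\rho\le1/2$. Otherwise let $\gamma$ be the power of $\rho$ in $(\rho/2,1/2]$. At $X^*(0,b_0)$, the ratio (9) equals
$$\omega_*=\tfrac12+2/b_0=1-\tfrac12(1-2\gamma)^2.$$
In the first case $\omega_*\ge2\rho$. In the second case $\rho\le2\mu$, and so $\omega_*>1-(1-\rho)^2\ge2\rho(1-\mu)$. In both cases,
$$2\rho(1-\mu)<\omega_*\le1<2(1-\mu). \tag{11}$$

Fix a small power $u$ of $\rho$. Take the two steps of Lemma 6, and then $\alpha_k=1$ for $k\ge2$. All these stepsizes are powers of $\rho$. We use a Lyapunov-Perron argument to choose $\pi$ so that the orbit stays near $X^*_\pi:=X^*(u/b,b)$ forever. In this argument, constants may depend on $u$.

Fix the sign of $H$ to be the one produced by Lemma 6. Then $X$ and $\varphi=\arg g^a$ determine $(g,d)$ up to a positive factor and a reflection of the third coordinate. Both operations commute with the iteration. For $X$ near $X^*_\pi$ and small $\delta$, a unit step preserves the sign of $H$. It therefore defines a map $(X,\varphi)\mapsto(X_+,\varphi_+)$, continuous in $(X,\varphi,\pi)$, with
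$$X_+=F_{u/b,b}(X)+O(\delta)$$
uniformly in $\varphi$. Let $M$ be the Jacobian of $F_{u/b,b}$ at $X^*_\pi$ for $\pi=\pi^*$. By Lemma 5, its stable and unstable spectral projections satisfy $Q_s+Q_u=I$.

Let $\mathcal K$ be the set of sequences $(\pi,Y_2,Y_3,\dots)$ with $\|\pi-\pi^*\|\le\eta$ and $\|Y_k\|\le\eta$. It is convex and compact in the product topology. For an element of $\mathcal K$, let $X_2(\pi)$ and $\varphi_2$ be given by Lemma 6, and define recursively
$$\varphi_{k+1}=\varphi_+(X^*_\pi+Y_k,\varphi_k),\qquad n_k=X_+(X^*_\pi+Y_k,\varphi_k)-X^*_\pi-MY_k.$$
Then $n_k=O(\eta^2+\delta)$ uniformly in $k$. Set
$$\tilde Y_k=\sum_{2\le i<k}M^{k-1-i}Q_sn_i-\sum_{i\ge k}M^{k-1-i}Q_un_i,$$
$$\tilde\pi=\pi-\Psi'(\pi^*)^{-1}\big(X_2(\pi)-X^*_\pi-\tilde Y_2\big),$$
where negative powers of $M$ are taken on the unstable subspace.

The series converge geometrically, so $(\pi,Y)\mapsto(\tilde\pi,\tilde Y)$ is continuous. Both $\tilde Y_k$ and $\tilde\pi-\pi^*$ are $O(\eta^2+\delta)$. For small $\eta$ and $\delta=\eta^2$, the map sends $\mathcal K$ into itself, and the Schauder-Tychonoff theorem gives a fixed point. There $X_2(\pi)=X^*_\pi+Y_2$ and $Y_{k+1}=MY_k+n_k$. Hence the actual run has coordinates $X^*_\pi+Y_k$ for every $k\ge2$.

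Now take $\eta$ sufficiently small in terms of $u$. By (9) and the formula for $R$, with $C$ independent of $u$,
$$|\theta_0|,|\theta_1|\le u,\qquad |\omega_k-\omega_*|\le Cu,\qquad |g_{k+1}^a|^2\ge(1-Cu)|g_k^a|^2\quad(k\ge2).$$
For small $u$, (11) shows that every step satisfies (5). The prescribed stepsizes are therefore the Armijo stepsizes. Moreover, $\liminf E_k^{1/k}\ge1-Cu$.

The condition number $b/(a-\delta)$ is at most $2(b_0+1)^2/u$. Let $u$ be the smallest power of $\rho$ for which this bound is at most $\kappa$. Then $u\le C/\kappa$. Finally, $\omega_*=1$ when $\rho=1/2$. □

## 4. Complexity under a Line Search of Prescribed Accuracy

In Theorem 7, nearly exact steps still give slow convergence. We now find how accurate the steps must be.

Fix a method satisfying Assumption 1. Let $N(\kappa,\sigma,\varepsilon)$ be the supremum of the first index $k$ with $E_k\le\varepsilon E_0$. The supremum is over all dimensions, all $A$ with $I\preceq A\preceq\kappa I$, all starting points, and all stepsizes with $|\theta_k|\le\sigma$. The local notation of Section 3 is no longer in use.

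Both bounds rest on the function
$$K(z,p)=\|z\|_A^2\|p\|^2+z^\top p.$$
Write $K_k=K(z_k,p_k)$ and $J_k=E_kS_k$. The standard start has $K_0=0$. Let
$$\tilde p_k=p_k-g_{k+1}/G_{k+1},$$
which is the update of $p_k$ in the linear conjugate gradient method.

**Lemma 8.** *We have $|K_k-J_k|\le\sqrt{J_k}$ and*
$$\|\tilde p_k\|^2=S_k+\frac{1-2\theta_k}{G_{k+1}},\qquad K(z_{k+1},\tilde p_k)=K_k+\theta_k\omega_k\Delta_kS_k-2\theta_k\frac{E_{k+1}}{G_{k+1}}. \tag{12}$$
*For $z\ne0$, the function $p\mapsto\sqrt{1+K(z,p)}$ is Lipschitz with constant $\|z\|_A$.*

*Proof.* The inequality follows from $\|z_k\|^2\le E_k$. The identities follow by expansion, using (2) and $z_{k+1}^\top g_{k+1}=E_{k+1}$. For the last claim, put $E=\|z\|_A^2$ and write
$$1+K(z,p)=\Big\|\sqrt E\,p+\frac{z}{2\sqrt E}\Big\|^2+\Big(1-\frac{\|z\|^2}{4E}\Big).$$
The last term is positive and independent of $p$. □

### 4.1. The Upper Bound

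Normalize $E_0=1$, and suppose that $s:=\sigma\kappa\le1/4$. Call $k$ *regular* if $E_k>0$ and $E_k\ge M\sigma^2\kappa$, where $M\ge1$ is a large constant. The regular indices form an initial segment. Put
$$U_k=-g_k^\top g_{k+1},\qquad Z_k=\frac{|U_k|}{\sqrt{\Delta_k}},\qquad W_k=Z_k+s\sqrt{\Delta_k}+s\sqrt{\Delta_{k+1}}.$$

**Lemma 9.** *If $M$ is large enough, then $G_k\le2\kappa\Delta_k$ for every regular $k$. If $k+1$ is regular, then*
$$\|p_{k+1}-\tilde p_k\|\le CW_k/G_{k+1}, \tag{13}$$
$$Z_{k+1}\le\gamma_kZ_k+Cs\big(\sqrt{\Delta_k}+\sqrt{\Delta_{k+1}}\big), \tag{14}$$
*where*
$$\gamma_k=\min\Big\{Cs\sqrt{E_k/E_{k+1}},\ \ 1+C\sigma\sqrt{\kappa/E_{k+1}}\Big\}.$$

*Proof.* We have $G_0\le\kappa\Delta_0$, and we proceed by induction. Drop the index $k$ and use primes for $k+1$. Assume that $G\le2\kappa\Delta$ and that $k+1$ is regular. Put $e=\sigma\sqrt{\kappa\Delta/G'}$. By (3),
$$e\le\sigma\sqrt{\kappa/E'}\le M^{-1/2},\qquad e\le s\sqrt{E/E'}. \tag{15}$$
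Also $\|y\|^2$, $G'$, and $|g'^\top y|$ are at most $C\kappa\Delta$. Hence (H1) gives $|\zeta|\le Cs\Delta$ and $\|\xi y\|_A\le Cs\sqrt\Delta$. With $r=\zeta p-\xi y$,
$$d'=-g'+(G'+U)p+r,\qquad \|r\|_A\le Cs\sqrt\Delta. \tag{16}$$

Define $m$ by $-g'^\top d'=mG'$. Multiplying (4) by $g'$ gives
$$|m-1|G'\le C\sigma|g'^\top y|+C\sigma s\Delta\le CeG'. \tag{17}$$
Multiplying (4) by $y$ gives $y^\top d'=\theta g'^\top y+\omega\zeta-\xi\|y\|^2$. By (2), it follows that
$$|p^\top Ad'|\le Cs. \tag{18}$$
Splitting $d'$ into its components parallel and $A$-orthogonal to $p$, we find
$$\|d'\|_A\le\|g'+\xi y\|_A+|p^\top Ad'|\sqrt\Delta\le(1+Ce)\sqrt{\kappa G'}.$$
Since $\Delta'=m^2G'^2/\|d'\|_A^2$, a large $M$ ensures $m\ge1/2$ and $G'\le2\kappa\Delta'$. This closes the induction.

In particular, $\sigma\sqrt{\Delta/\Delta'}\le2e$. The first inequality of (17), with $g'^\top y=G'+U$, now gives
$$\frac{|m-1|G'}{\sqrt{\Delta'}}\le C\big(s\sqrt{\Delta'}+eZ+s\sqrt\Delta\big). \tag{19}$$
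By (16), $p'-\tilde p=(1-m)p'+(Up+r)/G'$. Together with (3) and (19), this proves (13).

To prove (14), solve (16) for $g'$ and substitute into $U'=-G'-g'^\top y'$:
$$U'=(m\omega'-1)G'-(G'+U)\,p^\top y'-r^\top y'.$$
By (2), (16), (18), and the Cauchy-Schwarz inequality in the $A$-inner product,
$$|p^\top y'|\le\min\Big\{\frac{Cs\Delta'}{G'},\ (1+\sigma)\sqrt{\Delta'/\Delta}\Big\},\qquad |r^\top y'|\le Cs\sqrt{\Delta\Delta'}.$$
Divide by $\sqrt{\Delta'}$ and use (19). We obtain (14) with the coefficient
$$Ce+\min\{Cs\sqrt{\Delta\Delta'}/G',\ 1+\sigma\}$$
in front of $Z$. This is at most $\gamma_k$ by (15) and $\Delta'\le E'\le G'$. □

**Lemma 10.** *There is a constant $s_0\in(0,1/4]$ such that, if $\sigma\kappa\le s_0$, $0<\varepsilon<1$, and $\varepsilon\ge M\sigma^2\kappa$, then*
$$N(\kappa,\sigma,\varepsilon)\le C\sqrt\kappa\,\Big(1+\log\frac1\varepsilon+\frac{\sigma\kappa}{\sqrt\varepsilon}\Big).$$

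*Proof.* Let $B_j$ be the set of regular $k$ with $4^{-j-1}<E_k\le4^{-j}$. If $k$ and $k+1$ lie in the same block, then $\gamma_k\le1/2$ for small $s_0$.

We first show that $Z_k\le Cs$ for every regular $k$. Initially $Z_0=|\theta_0|G_0/\sqrt{\Delta_0}\le s$. Within $B_j$, (14) shows that $Z_k$ exceeds its first value by at most $Cs2^{-j}$. A passage from $B_i$ to a later block $B_j$ multiplies it by at most $1+C2^j\sigma\sqrt\kappa$ and adds at most $Cs2^{-i}$. The sum of $2^j\sigma\sqrt\kappa$ over the nonempty blocks is at most $2M^{-1/2}$, and the claim follows.

Put $Q_k=\sqrt{1+K_k}$. By Lemma 8, $Q_k^2\ge(1+J_k)/2$. Lemma 8, (3), and (13) give, for regular $k+1$,
$$Q_{k+1}\le Q_k+C\sigma+C\sqrt{E_{k+1}}\,\frac{W_k}{G_{k+1}}. \tag{20}$$
Since $\|\tilde p_k\|\le\sqrt{S_k}+\sqrt{S_{k+1}}$, they also give
$$\frac1{2G_{k+1}}\le S_{k+1}-S_k+C\big(\sqrt{S_k}+\sqrt{S_{k+1}}\big)\frac{W_k}{G_{k+1}}. \tag{21}$$

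Let $\{i,\dots,l\}$ be a finite initial part of $B_j$, and put $u=4^{-j}$. Define
$$Q=\max_{i\le k\le l}Q_k,\qquad T=\sum_{k=i}^{l-1}\frac{u}{G_{k+1}},\qquad \Omega=\sum_{k=i}^{l-1}\frac{\sqrt u\,W_k}{G_{k+1}}.$$
On this range, $u/G_k\le4$, $uS_k\le8Q^2$, and $\sum\Delta_k\le2u$. Iterating (14) gives
$$W_k\le Cs2^{i-k}+Cs\sum_{t=i}^{k+1}2^{t-k}\sqrt{\Delta_t}\qquad(i\le k<l).$$
As sequences in $k$, the first term has sum at most $Cs$, and the second has Euclidean norm at most $Cs\sqrt u$. Therefore
$$\Omega\le Cs(2^j+\sqrt T).$$
Summing (21) gives $T\le CQ^2+CQ\Omega$. These two inequalities imply $\sqrt T\le C(Q+s2^j)$. By Lemma 9 and the Cauchy-Schwarz inequality,
$$l-i\le\Big(\sum_{k=i}^{l-1}G_{k+1}\Big)^{1/2}\Big(\frac Tu\Big)^{1/2}\le2\sqrt{\kappa T}\le C\sqrt\kappa\,(Q+s2^j). \tag{22}$$

Summing (20) now gives $Q\le Q_i+Cs(Q+2^j)$. If $i>0$, then (20) and $W_{i-1}\le Cs$ give $Q_i\le Q_{i-1}+Cs2^j$. Let $1+V_j$ be the supremum of $Q_k$ over $B_0\cup\dots\cup B_j$, and let $V_{-1}=0$. Since $Q_0=1$, a small $s_0$ yields
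$$V_j\le\tfrac32V_{j-1}+Cs2^j.$$
Hence $V_j\le Cs2^j$, and (22) shows that $|B_j|\le C\sqrt\kappa(1+s2^j)$. Summing over the $j$ with $4^{-j}>\varepsilon$ proves the lemma. □

### 4.2. The Lower Bound

Let $\kappa\ge20$ and $h=\kappa/5$. In the next example only the first line search is inexact.

**Lemma 11.** *There are constants $s_1,c_1\in(0,1)$ with the following property. Let $n\ge3$, $0<\sigma\kappa\le s_1$, and $\sigma\sqrt h\le\tau\le c_1\sigma h$. Then there are a quadratic on $R^n$ with $I\preceq A\preceq\kappa I$, a starting point, and a number $K\ge\max\{144,\ c\sigma^2\kappa^2/\tau^2\}$ such that the run with $\theta_0=\sigma$ and $\theta_k=0$ for $k\ge1$ satisfies $E_0\le1$, $E_2\ge\tau^2/3$, and*
$$E_{k+1}\ge(1-2/K)E_k\qquad(k\ge2), \tag{23}$$
$$\sqrt K\,\log\frac{E_2}{E_k}\le C\Big(\frac k{\sqrt\kappa}+\log\frac\kappa\tau\Big)\qquad(2\le k<n). \tag{24}$$

*Proof.* For $i\in\{3,4\}$ and $0<\chi\le\sqrt h$, let $A$ be the symmetric tridiagonal matrix with
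$$\text{diagonal }(2,\ ih,\ 3,\ 2h+1,\ 2h+1,\dots),$$
$$\text{off-diagonal }(-\sqrt h,\ -\chi,\ -1,\ -h,\ -h,\dots).$$
Gershgorin's theorem gives $A\preceq\kappa I$. Also $A\succeq I$, because, with $v_j=0$ for $j>n$,
$$v^\top(A-I)v\ge(v_1-\sqrt h\,v_2)^2+(\chi v_2-v_3)^2+(v_3-v_4)^2+h\sum_{j\ge4}(v_j-v_{j+1})^2.$$
Start with $g_0=e_1$, so that $E_0\le1$.

*The first two steps.* We have $g_1=-\sigma e_1+\frac12(1+\sigma)\sqrt h\,e_2$, which is independent of $i$ and $\chi$. Hence so is $d_1$. By (4) and (H1), $d_1$ is a positive multiple of $-u$, where
$$u=t\sqrt h\,e_1+e_2,\qquad t=\tfrac12+O(\sigma).$$
Put $m=(1+\sigma)/2-\sigma t$ and $D_i=2t^2-2t+i$. Then
$$Au=(2t-1)\sqrt h\,e_1+(i-t)he_2-\chi e_3,\qquad u^\top Au=hD_i,\qquad p_1=-\frac{u}{m\sqrt h}.$$
The exact step gives $y_1=-mAu/(D_i\sqrt h)$, and therefore
$$g_2=-\nu_i(e_1-t\sqrt h\,e_2)+\frac{m\chi}{D_i\sqrt h}\,e_3,\qquad \nu_i=\sigma+\frac{m(2t-1)}{D_i}.$$

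Since $D_4\nu_4-D_3\nu_3=\sigma$, the method cannot cancel the error for both values of $i$. Choose $i$ with $\sigma/7\le|\nu_i|\le C\sigma$. Then choose $\chi$ so that the third component of $g_2$ equals $\tau$, which is possible for small $s_1$. As $A_{33}=3$ and $\tau\ge\sigma\sqrt h$,
$$\tau^2/3\le E_2\le G_2\le C\tau^2.$$
Moreover,
$$\beta:=g_2^\top y_1=\tau^2-\frac{\nu_im}{D_i}\big[t(i-t)h-(2t-1)\big],$$
so $c\sigma h\le|\beta|\le C\sigma h$ for small $s_1$. We have $p_2=(-g_2+\beta p_1)/G_2$, with $g_2\perp p_1$ and $S_1\ge c$. Hence $J_2\ge c\sigma^2h^2/\tau^2$. For small $c_1$, Lemma 8 shows that $K:=K_2$ has the stated lower bound.

*Conservation of $K$.* Let $k\ge2$. Steps $k-1$ and $k$ are exact, so (H1) gives $d_k=-g_k+(g_k^\top y_{k-1})p_{k-1}$ and $d_k^\top Ap_{k-1}=0$. It follows that $g_{k+1}$ is orthogonal to $p_{k-1}$ and $d_k$, and hence to $g_k$. Thus $p_{k+1}=\tilde p_k$, and (12) gives
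$$K_{k+1}=K_k=K,\qquad S_{k+1}-S_k=1/G_{k+1}.$$
By Lemma 8, $|J_k-K|\le2\sqrt K$. Therefore $\Delta_k\le1/S_k=E_k/J_k\le2E_k/K$. This proves (23) and shows inductively that the run does not terminate.

*Proof of (24).* Let $\phi\in R^n$ have $\phi_1=1$ and solve the first $n-1$ equations of $(A+I)\phi=0$. Then $\phi_2=3/\sqrt h$ and $|\phi_j|\le C/\tau$ for $j\le5$. For $j\ge5$,
$$\phi_{j+1}=(2+2/h)\phi_j-\phi_{j-1}.$$
Hence $|\phi_j|\le(C/\tau)\,j\,e^{Cj/\sqrt\kappa}$.

Put $X_k=\phi^\top g_k$ and $Y_k=-\phi^\top p_k$. The vectors $g_k$ and $p_k$ are supported on the first $k+1$ coordinates, and $G_kS_k\le C\kappa$ by Lemma 4. Thus
$$|X_kY_k|\le(\kappa/\tau)^Ce^{Ck/\sqrt\kappa}. \tag{25}$$

For $k\le n-2$ we have $\phi^\top Ap_k=Y_k$, so $X_{k+1}=X_k+\omega_k\Delta_kY_k$. Now $X_0=Y_0=1$ and $Y_1=(t+3/h)/m\in(0,C]$. Hence $X_2\ge1$, and $Y_2=(X_2+\beta Y_1)/G_2\ge1$ for small $s_1$. For $2\le k\le n-2$,
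$$X_{k+1}=X_k+(E_k-E_{k+1})Y_k,\qquad Y_{k+1}=Y_k+(S_{k+1}-S_k)X_{k+1}.$$
Both sequences increase. Consequently, for $2\le j<l<n$,
$$X_lY_l\ge X_jY_j\,\big[1+(E_j-E_l)(S_l-S_j)\big].$$

Let $l$ be the first index with $E_l\le(1-6/\sqrt K)E_j$. Since $K\ge144$,
$$E_j(S_l-S_j)\ge(K-2\sqrt K)(1+6/\sqrt K)-(K+2\sqrt K)\ge\sqrt K.$$
So $X_lY_l\ge2X_jY_j$, while $E_l\ge e^{-C/\sqrt K}E_j$ by (23). At least $c\sqrt K\log(E_2/E_k)-1$ successive stages of this kind fit between the indices $2$ and $k$. Comparison with (25) proves (24). □

Combining the two subsections gives the complexity.

**Theorem 12.** *Suppose that Assumption 1 holds. For $\kappa\ge20$, $0\le\sigma\le\bar\sigma$, and $0<\varepsilon\le\kappa^{-2}$,*
$$c\le\frac{N(\kappa,\sigma,\varepsilon)}{\sqrt\kappa\,\log(1/\varepsilon)+\kappa\log\big(1+\sigma\sqrt{\kappa/\varepsilon}\,\big)}\le C,$$
*where $c$ and $C$ depend only on $\Gamma$ and $\bar\sigma$. The lower bound holds even if every line search after the first is required to be exact.*

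*Proof.* Put $x=\sigma\sqrt{\kappa/\varepsilon}$. Since $\kappa\le\varepsilon^{-1/2}$, we always have $\log(1+x)\le C\log(1/\varepsilon)$. If $\sigma\kappa\ge s'$ for some $s'\in(0,1]$, then $x\ge s'\varepsilon^{-1/4}$, and so
$$\log(1+x)\ge\tfrac14s'\log(1/\varepsilon). \tag{26}$$

*Upper bound.* Decrease $s_0$ so that $Ms_0^2<1$. If $\sigma\kappa>s_0$, use Lemma 4 and (26). Otherwise put $\varepsilon_*=M\sigma^2\kappa<1$. If $\varepsilon\ge\varepsilon_*$, then $x\le1$, and Lemma 10 gives the claim. If $\varepsilon<\varepsilon_*$, apply Lemma 10 down to the level $\varepsilon_*$ and Lemma 4 afterwards:
$$N\le C\sqrt\kappa\log(1/\varepsilon)+C\kappa\big(1+\log(Mx^2)\big).$$
This suffices, because $x>M^{-1/2}$.

*Lower bound, first term.* This part is classical; see [13]. Let $q\in(0,1)$ solve $h(q+1/q)=2h+1$. Take $A$ tridiagonal of large order $n$, with off-diagonal entries $-h$ and diagonal entries $2h+1$, except that the last one is $h/q$. Then $I\preceq A\preceq\kappa I$.

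For $z_0=(q,q^2,\dots,q^n)$ we have $g_0=he_1$ and $E_0\le h$. The first $k$ steps change only the first $k$ coordinates, so $E_k\ge q^{2k+2}$ for $k<n$. Since $\log(1/q)\le h^{-1/2}$ and $h\varepsilon\le\sqrt\varepsilon$,
$$N\ge c\sqrt\kappa\log(1/\varepsilon). \tag{27}$$

*Lower bound, second term.* For bounded $\kappa$, (27) suffices, so assume $c_1\sqrt h\ge1$. By (26) and monotonicity in $\sigma$, we may also assume $0<\sigma\kappa\le s_1$.

If $\sigma^2h\ge12\varepsilon$, apply Lemma 11 with $n=3$ and $\tau=\sigma\sqrt h$. Then $K\ge c\kappa$ and $E_2/\varepsilon\ge x^2/15\ge4$. By (23), $N\ge c\kappa\log(1+x)$.

If $\sigma^2h<12\varepsilon$, put $\tau=\sqrt{12\varepsilon}$. When $\t\>$ exceeds $c_1\sigma h$, that is, when $\tau>c_1\sigma h$, we have $\kappa x\le C\sqrt\kappa$, and (27) suffices. Otherwise apply Lemma 11 with large $n$. Then $E_2\ge4\varepsilon$ and $\sqrt K\ge cx\sqrt\kappa$, so (24) gives
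$$N\ge c\kappa x-C\sqrt\kappa\log(1/\varepsilon).$$
Together with (27) and $x\ge\log(1+x)$, this completes the proof. □

## 5. Conclusion

Sufficient descent allows the SDPRP method to converge with a crude line search, but it does not protect the conjugate gradient rate. For the Armijo parameters of Theorem 7, which include the values $\rho=1/2$ and $\mu=10^{-4}$ used in [2], the worst-case rate has the order of steepest descent, already on quadratics in three variables.

Theorem 12 gives the whole transition for $\varepsilon\le\kappa^{-2}$. The linear conjugate gradient count survives when $\sigma\le\sqrt\varepsilon/\kappa$. At least a constant multiple of $\kappa$ iterations is needed once $\sigma\ge\sqrt{\varepsilon/\kappa}$. For any fixed $\sigma>0$, the count has order $\kappa\log(1/\varepsilon)$ as $\varepsilon\to0$.

These are worst-case results for methods without restarts or truncation. We have not treated Armijo parameters with $\rho>\max\{1/2,2\mu\}$. The spiral of Section 3 is unstable, so Theorem 7 is compatible with the good performance reported in [2]. Whether backtracking gives acceleration from almost every starting point remains open.
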